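# Efficient paths through all faces but one: the exact worst case for a class of bicriteria generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the simultaneous maximization, over a compact polyhedron, of a linear function and of a ratio $u^\alpha/v^\beta$, where $u,v$ are positive affine functions and $0<\alpha<\beta$. We prove that every three-dimensional polytope is combinatorially equivalent to the feasible region of such a problem whose efficient path contains every vertex, runs along part of every edge and crosses every facet but one. It follows that the largest number of analytic arcs of the efficient frontier, over all regions with $\nu_0\ge4$ vertices, is exactly $5\nu_0-11$. For a box of dimension $n\ge2$ the largest number is exactly $n(3n-1)/2$. All the results hold for each fixed pair of exponents.

**Keywords** Bicriteria programming · Generalized fractional programming · Worst-case complexity · Realizations of polytopes

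**Mathematics Subject Classification** 90C29 · 90C32 · 52B10

## 1 Introduction

The efficient frontier of a bicriteria linear fractional program is the image of finitely many segments of efficient points, and it can be generated by parametric techniques (see [6, 12, 21]). Cambini, Carosi and Martein [5] carried this approach over to the problem

$$P:\quad \max_{x\in X}\ \big(f_1(x),f_2(x)\big),\qquad f_1(x)=\frac{(c^Tx+c_0)^\alpha}{(d^Tx+d_0)^\beta},\quad f_2(x)=a^Tx .$$

Here $0<\alpha<\beta$, $X$ is a compact polyhedron on which both affine functions are positive, $c$ and $d$ are linearly independent, and $a\ne0$. Their simplex-like method follows a path which may leave an edge at an intermediate point and cut across a face. In Remark 2 of [5] the worst case is described as the one in which every vertex is visited. No such instance is given there, and the number of pieces of the frontier is studied only experimentally.

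We determine this worst case exactly. For every fixed pair $0<\alpha<\beta$, the largest number of arcs of the frontier is as follows.

| Feasible regions | Largest number of arcs |
|---|---|
| realizations of any given 3-polytope with $\nu_1$ edges and $\nu_2$ facets | $\nu_1+\nu_2-1$ |
| polytopes of unrestricted dimension with $\nu_0\ge4$ vertices | $5\nu_0-11$ |
| boxes of dimension $n\ge2$ | $n(3n-1)/2$ |

The first line is the main result. It means that the combinatorial type of a 3-polytope never prevents the efficient path from passing through all its proper faces but one. The last line concerns the regions used in the three examples of [5]. Every method which describes the frontier by efficient segments must list at least as many segments as there are arcs.

For two linear criteria the frontier has at most $\nu_0-1$ segments, and at most $n$ on a box. Its size can be exponential in the number of constraints [1, 15]. The closest realization result we know is that of Barnette [2], by which any cycle in the graph of a 3-polytope can be made the boundary of a planar projection. These results concern paths made of whole edges. Planar sections of three-dimensional zonotopes can have quadratically many vertices [3, 17], which suggests the order of growth for boxes but not the exact value. An exact worst case for a different parametric problem, the Lasso, is given in [13].

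Section 2 expresses the number of arcs as a number of faces. Section 3 contains the upper bounds and a sufficient condition for a face to contain efficient points. The main construction is in Section 4, while Section 5 deals with boxes and gives a numerical example.

## 2 Preliminary results on the arcs of the efficient frontier

We allow $X$ to be any polytope, since slack variables give the form $Ax=b$, $x\ge0$ adopted in [5]. We also allow an additive constant in $f_2$.

As in [5], $X_E$ is the set of efficient points, $\theta_{\max}$ is the maximum of $f_2$ on $X$, and $\theta_{\min}$ is the maximum of $f_2$ among the maximum points of $f_1$. Moreover,
$$\xi(\theta)=\max\{f_1(x):x\in X,\ f_2(x)=\theta\}.$$
We use the following result [5, Theorems 3 and 10]. For $\theta\in[\theta_{\min},\theta_{\max}]$, the function $f_1$ has the same maximum points on $X\cap\{f_2=\theta\}$ as on $X\cap\{f_2\ge\theta\}$, and $X_E$ is the union of these sets of maximum points. The frontier is therefore the graph of $\xi$ over this interval.

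**Definition 1** The *number of arcs* $N(P)$ is the least number of intervals into which $[\theta_{\min},\theta_{\max}]$ can be divided so that $\xi$ is real analytic in the interior of each.

If $\theta_{\min}=\theta_{\max}$ we set $N(P)=0$, and we disregard this case. Let
$$p=\beta/\alpha>1,\qquad \pi(x)=(u,v,w)=(c^Tx+c_0,\ d^Tx+d_0,\ f_2(x)),$$
and let $Q=\pi(X)$ and $Q_E=\pi(X_E)$. A feasible point $x$ is efficient if and only if $\pi(x)\in Q_E$. On $Q$ we define
$$g=\frac{u}{v^p},\qquad r=\frac{pu}{v},\qquad \ell_{\sigma,\lambda}=u-\sigma v+\lambda w ,$$
so that $f_1=(g\circ\pi)^\alpha$. A polytope is counted among its own faces, and $\operatorname{ri}$ denotes the relative interior. A linear function *exposes* the face formed by all its maximum points.

**Lemma 1** *The following statements hold:*

*i) if $q\in Q$ maximizes $\ell_{r(q),\lambda}$ on $Q$ for some $\lambda>0$, then $q\in Q_E$;*

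*ii) for each $\theta\in[\theta_{\min},\theta_{\max}]$ there is exactly one point $q(\theta)\in Q_E$ with $w=\theta$, and it depends continuously on $\theta$;*

*iii) if $\theta_{\min}<\theta<\theta_{\max}$, then $q(\theta)$ satisfies the assumption of i).*

*Proof* i) Let $q=(u,v,w)$, and let $q'=(u',v',w')\in Q$ satisfy $g(q')\ge g(q)$. By convexity of the $p$-th power,
$$u'\ \ge\ u\,(v'/v)^p\ \ge\ u+r(q)(v'-v), \tag{1}$$
and the first inequality is strict if $g(q')>g(q)$. A point dominating $q$ would thus have a larger value of $\ell_{r(q),\lambda}$.

ii) Two distinct points of the slice $Q\cap\{w=\theta\}$ with the same value of $g$ have different values of $v$. By strict convexity of $v^p$, the value of $g$ at their midpoint is larger. Hence $g$ has a unique maximum point on the slice. The slices of a polytope vary continuously with $\theta$, so this point varies continuously too.

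iii) The point $q=q(\theta)$ maximizes $g$ on $Q\cap\{w\ge\theta\}$, and $\nabla g=v^{-p}(1,-r,0)$. As the constraints are linear, the Karush–Kuhn–Tucker conditions give $\lambda\ge0$ such that $q$ maximizes $\ell_{r(q),\lambda}$ on $Q$. If $\lambda=0$, then (1) shows that $q$ maximizes $g$ on $Q$. This contradicts $\theta>\theta_{\min}$. ∎

**Definition 2** A face $G$ of $Q$ is *traversed* if $\operatorname{ri}G$ contains infinitely many points of $Q_E$.

**Theorem 1** *The set $Q_E$ is a simple polygonal path, and the following numbers are equal:*

*i) the number of arcs $N(P)$;*

*ii) the number of traversed faces of $Q$;*

*iii) the least number of segments contained in $X_E$ whose images cover the frontier.*

*Proof* Given a face $G$, let $I_G$ be the set of those $\sigma$ for which, for some $\lambda>0$, all points of $G$ maximize $\ell_{\sigma,\lambda}$ on $Q$. This set is the projection of a convex set, so it is an interval. Let
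$$J_G=\{\theta\in(\theta_{\min},\theta_{\max}): q(\theta)\in\operatorname{ri}G\}.$$
A point of $\operatorname{ri}G$ maximizes a linear function on $Q$ exactly when all of $G$ does. Lemma 1 therefore gives
$$q(J_G)=\{q\in\operatorname{ri}G:\ r(q)\in I_G,\ \theta_{\min}<w<\theta_{\max}\}.$$
This set is convex, because $r$ is monotone on segments. Since $w$ is injective on it, its dimension is at most one. Hence $J_G$ is an interval on which $q(\cdot)$ is affine, and it has positive length exactly when $G$ is traversed.

The intervals $J_G$ partition $(\theta_{\min},\theta_{\max})$. Thus $Q_E$ is a simple polygonal path, and $\xi$ is analytic in the interior of each $J_G$.

Let $\theta_0$ separate two consecutive intervals of positive length. The map $q(\cdot)$ is not affine near $\theta_0$, because an open segment contained in $Q$ lies in the relative interior of a single face. We show that $\xi$ is not of class $C^3$ near $\theta_0$. For small $|\delta|$ write
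$$u(\theta_0+\delta)=u(\theta_0)(1+A_i\delta),\qquad v(\theta_0+\delta)=v(\theta_0)(1+B_i\delta),$$
where $i=1$ for $\delta\le0$ and $i=2$ for $\delta\ge0$. If $\xi$ were of class $C^3$, the one-sided derivatives of $\log\xi$ would give
$$A_1^k+pB_2^k=A_2^k+pB_1^k,\qquad k=1,2,3 .$$
The three numbers $S_k=A^k+pB^k$ determine the pair $(A,B)$, since
$$(1+p)^2S_3-3(1+p)S_1S_2+2S_1^3=p(p-1)(A-B)^3 .$$
We would obtain $A_1=A_2$ and $B_1=B_2$, so that $q(\cdot)$ would be affine near $\theta_0$. This contradiction proves that i) and ii) are equal.

Each piece of the path $Q_E$ lifts to a segment of $X_E$, obtained by joining preimages of its endpoints. Conversely, $f_2$ maps any segment of $X_E$ onto an interval on which $q(\cdot)$ is affine. Such an interval contains no separating value $\theta_0$ in its interior. Hence ii) and iii) are equal. ∎

## 3 Upper bounds and a sufficient condition for efficiency

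**Theorem 2** *Consider Problem $P$.*

*i) If $X$ is three-dimensional, with $\nu_1$ edges and $\nu_2$ facets, then $N(P)\le\nu_1+\nu_2-1$.*

*ii) If $X$ has $\nu_0\ge4$ vertices, then $N(P)\le5\nu_0-11$.*

*iii) If $X$ is a box of dimension $n$, then $N(P)\le n(3n-1)/2$.*

*Proof* A traversed face $G$ has positive dimension, and by Lemma 1 all its points maximize some $\ell_{\sigma,\lambda}$. Add a small positive multiple of a function exposing $G$, and rescale. This shows that $G$ is exposed by some $\ell_{\sigma',\lambda'}$.

i), ii) The polytope $Q$ has at most as many vertices as $X$, say $\nu_0$. If $\dim Q\le2$, then $N(P)\le\nu_0+1$, which implies both bounds.

Let $\dim Q=3$. No $\ell_{\sigma,\lambda}$ exposes $Q$ itself. Since $Q$ is bounded, some facet has an outer normal with negative $u$-component, and this facet is not traversed either. Hence $N(P)$ is at most the number of edges and facets of $Q$, minus one. In case i) the polytopes $Q$ and $X$ are affinely isomorphic. In case ii), Euler's formula shows that $Q$ has at most $3\nu_0-6$ edges and $2\nu_0-4$ facets.

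iii) The face exposed by $\ell_{\sigma,\lambda}$ depends only on the signs of the coefficients $c_k-\sigma d_k+\lambda a_k$. The nonconstant coefficients vanish on at most $n$ lines of the $(\sigma,\lambda)$-plane. On a two-dimensional cell of this arrangement a coefficient can vanish only if $c_k=d_k=a_k=0$, so the exposed face of $Q$ is a point. The remaining cells are at most $n^2$ edges and $\binom n2$ vertices. ∎

To attain these bounds we use a condition in which the exponents do not appear. Let $K$ be a polytope in $\mathbb R^3$, with coordinates $(h,y,z)$ and with $h>0$ on $K$. Set
$$\varphi_{\sigma,\mu}=z-\sigma y+\mu h .$$

**Definition 3** A face $G$ of $K$ is *balanced* if it is exposed by some $\varphi_{\sigma,\mu}$ with $\sigma\in h(\operatorname{ri}G)$. If $\dim G>0$, we also require $h$ to be nonconstant on $G$.

**Lemma 2** *For all sufficiently small $\varepsilon>0$, the problem*
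$$\max_{(h,y,z)\in K}\ \left(\frac{(h+\varepsilon z)^\alpha}{(p+\varepsilon y)^\beta},\ -h\right) \tag{2}$$
*is an instance of $P$ in which every balanced vertex is efficient and every balanced face of positive dimension is traversed.*

*Proof* Here $u=h+\varepsilon z$, $v=p+\varepsilon y$ and $w=-h$. Thus $\pi$ is an affine bijection, through which we identify $K$ and $Q$. For small $\varepsilon$ both $u$ and $v$ are positive on $K$. Moreover,
$$\ell_{\sigma,1-\varepsilon\mu}=\varepsilon\varphi_{\sigma,\mu}-p\sigma,\qquad r=\frac{h+\varepsilon z}{1+\varepsilon y/p},$$
and $r\to h$ uniformly on $K$ as $\varepsilon\to0$. By Lemma 1, a point $\zeta\in K$ is efficient whenever it maximizes $\varphi_{r(\zeta),\mu}$ for some $\mu<1/\varepsilon$.

There are finitely many faces, so we may consider them one at a time. Let $G$ be balanced, with parameters $(\sigma_0,\mu_0)$.

If $G$ is a vertex, it maximizes $\varphi_{\sigma,\mu_0}$ for all $\sigma$ near $\sigma_0=h(G)$. For small $\varepsilon$ this includes $\sigma=r(G)$.

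Let $G$ be an edge. Since $h$ is nonconstant on $G$, there is an affine function $\mu(\sigma)$, with $\mu(\sigma_0)=\mu_0$, such that $\varphi_{\sigma,\mu(\sigma)}$ is constant on $G$. This function still exposes $G$ when $\sigma$ lies in a small compact interval $I\subset h(\operatorname{ri}G)$ centred at $\sigma_0$. For small $\varepsilon$ we also have $I\subset r(\operatorname{ri}G)$. Each $\sigma\in I$ then gives a different efficient point of $\operatorname{ri}G$.

If $\dim G=2$, then $h-\sigma_0$ takes both signs on $\operatorname{ri}G$. For small $\varepsilon$ so does the affine function $pu-\sigma_0v=v(r-\sigma_0)$. This function therefore vanishes on a nondegenerate segment of $\operatorname{ri}G$, and all points of that segment are efficient. ∎

## 4 An efficient path through all faces but one

**Theorem 3** *Let $\Pi$ be a three-dimensional polytope with $\nu_1$ edges and $\nu_2$ facets, and let $F_0$ be one of its facets. There is a polytope $K\subset\mathbb R^3$, combinatorially equivalent to $\Pi$, with the following property. For all $0<\alpha<\beta$ and all sufficiently small $\varepsilon>0$, the efficient set of (2) is a simple polygonal path which contains every vertex and traverses every edge and every facet other than $F_0$. The frontier has exactly $\nu_1+\nu_2-1$ arcs.*

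By Theorem 1, Theorem 2 and Lemma 2, it is enough to find a realization in which all proper faces other than $F_0$ are balanced. We first choose the coordinate $h$ of each vertex and the slope $\sigma$ of each of these facets. We then construct a convex polytope having these values.

Draw the graph of $\Pi$ in the plane with outer face $F_0$. Denote the vertices of $F_0$, in clockwise order, by $s=m_0,m_1,\dots,m_k,m_{k+1}=t$. We picture $s$ on the left, $t$ on the right, the *top path* $m_0m_1\cdots m_{k+1}$ above, and the edge $st$ below. Vertices and edges not on $F_0$, and faces other than $F_0$, are called *inner*. We need three known facts.

**(A)** Every outer vertex has an inner neighbour, no inner edge joins two outer vertices, and the inner vertices induce a connected graph. The first two statements are immediate for a polytope; for the third see [16, Lemma 3.2].

**(B)** The graph has an acyclic orientation with unique source $s$ and unique sink $t$ [11]. Fix one, and let $e^+$ and $e^-$ be the faces to the left of (above) and to the right of (below) the directed edge $e$. The following properties hold (see [19] and [9, Section 1.2]):

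- every face is bounded by two directed paths with the same endpoints;
- around each vertex the incoming edges are consecutive;
- the relation $e^+\to e^-$ on the inner faces is acyclic.

An inner face $F$ thus has an *upper path*, formed by the edges with $e^-=F$, and a *lower path*, formed by those with $e^+=F$. Each vertex other than $s,t$ has exactly one corner above it between an incoming and an outgoing edge. It is therefore an intermediate vertex of exactly one path among the top path and the lower paths.

**(C)** Suppose that the outer vertices are placed, in their cyclic order, at the corners of a strictly convex polygon, and that each inner vertex is a convex combination of its neighbours with positive coefficients. Then the straight-line drawing is an embedding, and its inner faces are strictly convex polygons. This is Tutte's theorem [20]; see [8] for general coefficients.

**Lemma 3** *One can assign positive numbers $\tau(\cdot)$ to the vertices, edges and inner faces so that every edge $e=(i\to j)$ satisfies*
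$$\tau(i)<\tau(e)<\tau(j),\qquad \tau(e^+)<\tau(e)<\tau(e^-). \tag{3}$$
*Here $\tau(e^+)$ is read as $-\infty$ on the top path, and $\tau(e^-)$ as $+\infty$ for $e=st$.*

*Proof* List the vertices and edges of the top path in their order from $s$ to $t$. Process the inner faces in an order compatible with $e^+\to e^-$. When $F$ is processed, its upper path is already listed, since each of its edges belongs to the top path or to the lower path of an earlier face. Immediately before the last vertex of this upper path, insert $F$, followed by the edges and intermediate vertices of the lower path of $F$ in their order.

By (B), every item is listed exactly once. At each stage, every listed edge lies after its tail and before its head. Hence $F$ comes after the edges of its upper path, and by construction it comes before those of its lower path. Take $\tau$ to be the position in the final list. ∎

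Set $h_i=\tau(i)$ and $\sigma_F=\tau(F)$. Give each inner edge $e=(i\to j)$ the weight
$$\omega_{ij}=\omega_{ji}=\frac{\sigma_{e^-}-\sigma_{e^+}}{h_j-h_i}>0 . \tag{4}$$
Call a function $\psi$ on the vertices *harmonic* if $\sum_j\omega_{ij}(\psi_j-\psi_i)=0$ at every inner vertex $i$, the sum being over the neighbours of $i$.

The function $h$ is harmonic. Indeed, the sum of $\sigma_{e^-}-\sigma_{e^+}$ over the edges entering $i$ telescopes to the difference between the values of $\sigma$ below and above $i$. The sum over the edges leaving $i$ telescopes to the same difference.

Now choose any values of $y$ at $m_1,\dots,m_k$, and put $y_s=y_t=0$. By the maximum principle they have a unique harmonic extension, which depends linearly on them. Let $M_i=(h_i,y_i)$. We do not yet assume that these points give an embedding.

We define an affine function $Z_F$ of $M=(h,y)$ for each inner face $F$. For the inner face containing $st$ we put $Z_F=\sigma_Fy$. For each inner edge $e=(i\to j)$ we require
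$$Z_{e^-}(M)-Z_{e^+}(M)=\omega_{ij}\det(M_j-M_i,\ M-M_i). \tag{5}$$
Whatever the orientation of an edge $ij$, crossing it clockwise around $i$ adds $\omega_{ij}\det(M_j-M_i,M-M_i)$. These increments sum to zero around an inner vertex, since $h$ and $y$ are harmonic. The dual graph on the inner faces is connected, and its cycles are generated by the cycles around inner vertices. The functions $Z_F$ are therefore well defined.

By (4), the coefficient of $y$ in $Z_F$ is $\sigma_F$. The right-hand side of (5) vanishes at both $M_i$ and $M_j$. Hence the number $z_i=Z_F(M_i)$ is the same for all inner faces $F$ containing $i$. These numbers depend linearly on the chosen values of $y$, and $z_s=z_t=0$.

It remains to choose $y$ so that the outer vertices form a planar convex polygon in space.

**Lemma 4** *The values of $y$ can be chosen so that the outer points $M_i$ are the corners of a strictly convex polygon lying above its side $M_sM_t$, and so that, for some $\sigma^*$, we have $z_i=\sigma^*y_i$ at all outer vertices.*

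*Proof* Consider a function $\psi$ on the top path which vanishes at $s$ and $t$, and interpolate it linearly as a function of $h$. For $l=1,\dots,k$, let $\kappa_l(\psi)$ be its slope before $m_l$ minus its slope after $m_l$. The map $\psi\mapsto\kappa(\psi)\in\mathbb R^k$ is a linear bijection. Hence $\kappa(z)=T\kappa(y)$ for a $k\times k$ matrix $T$. We claim that all entries of $T$ are positive.

Fix $i=m_l$. Let $F$ and $F'$ be the inner faces below the top edges entering and leaving $i$, and let $\gamma$ and $\gamma'$ be the slopes of $y$ on these edges. For every vertex $j$ put
$$D_j=y_i+\gamma'(h_j-h_i)-y_j=\det\big(M_j-M_i,\ (1,\gamma')\big).$$
Moving clockwise around $i$ from $F'$ to $F$, we obtain
$$Z_F(M)-Z_{F'}(M)=\sum_j\omega_{ij}\det(M_j-M_i,\ M-M_i),$$
where $j$ ranges over the inner neighbours of $i$. The slope of $z$ before $i$ is the derivative of $Z_F$ in the direction $(1,\gamma)$. Its slope after $i$ is the derivative of $Z_{F'}$ in the direction $(1,\gamma')$. Consequently,
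$$\kappa_l(z)=\sigma_F\,\kappa_l(y)+\sum_j\omega_{ij}D_j . \tag{6}$$

Suppose that $\kappa(y)\ge0$ and $\kappa(y)\ne0$. Then $y$ is concave and not affine along the top path. So $D$ is nonnegative at the outer vertices and positive at one of them at least. Since $D$ is harmonic, it is nonnegative everywhere. If it vanished at an inner vertex, it would vanish at all neighbours of that vertex, and hence everywhere by (A). Thus $D$ is positive at all inner vertices. As $\sigma_F>0$ and the sum in (6) is nonempty, $\kappa_l(z)>0$. This proves the claim.

By Perron's theorem, $T$ has an eigenvector with positive components. Take it as $\kappa(y)$, and let $\sigma^*$ be its eigenvalue. Then $y$ is strictly concave along the top path. Moreover $\kappa(z-\sigma^*y)=0$, so $z=\sigma^*y$ on that path. ∎

*Proof of Theorem 3* Choose $y$ as in Lemma 4, and let $C$ be the outer polygon. By (C), the points $M_i$ define a subdivision of $C$ into strictly convex polygons. The outer cycle is still clockwise, so $e^+$ lies above $e$ and $e^-$ lies below it.

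Let $Z$ be the continuous function on $C$ which equals $Z_F$ on each inner face $F$. The right-hand side of (5) is positive above $e$ and negative below it. Near any point of $\operatorname{ri}e$, therefore, $Z$ is the minimum of the two distinct functions $Z_{e^+}$ and $Z_{e^-}$. It follows that $Z$ is concave and that the inner faces are its maximal domains of linearity.

The concave function $Z-\sigma^*y$ vanishes on the boundary of $C$ and is not identically zero. It is therefore positive in the interior of $C$. Hence
$$K=\{(h,y,z):\ (h,y)\in C,\ \sigma^*y\le z\le Z(h,y)\}$$
is a realization of $\Pi$, with base $F_0$ and with $h>0$.

By (3), $h$ is nonconstant on every edge. For a face $G$, let $S(G)$ be the interval of those $\sigma$ for which some $\varphi_{\sigma,\mu}$ exposes $G$. We check that $\tau(G)\in S(G)\cap h(\operatorname{ri}G)$ for every proper face $G\ne F_0$.

*Case a) $G$ is an inner face $F$.* It is exposed by the linear part of $z-Z_F$, so $\sigma_F\in S(F)$. By (3), $\sigma_F$ lies strictly between the values of $h$ at the first and last vertices of $F$.

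*Case b) $G$ is an edge $e$.* We claim that $S(e)$ contains the interval $(\tau(e^+),\tau(e^-))$. For an inner edge, take strict convex combinations of the functions exposing $e^+$ and $e^-$. For a top edge of slope $\gamma$, add any positive multiple of $y-\gamma h$ to the function exposing $e^-$. For the edge $st$, add any positive multiple of $-y$ to the function exposing $e^+$. The conclusion now follows from (3).

*Case c) $G$ is a vertex $i$.* If $\varphi_{\sigma,\mu}$ exposes an edge $e$ at $i$, a suitable small change of $\mu$ makes it expose $i$. Hence $S(i)\supseteq S(e)$. If $i\neq s,t$, take an incoming edge $e$ and an outgoing edge $e'$. The interval $S(i)$ contains $\tau(e)$ and $\tau(e')$, so it contains $h_i$. For $i=s$, the first top edge $e$ gives $h_s\in(-\infty,\tau(e)]\subseteq S(s)$. For $i=t$, the edge $st$ gives $h_t\in[\tau(st),+\infty)\subseteq S(t)$.

All proper faces other than $F_0$ are thus balanced. ∎

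**Corollary 1** *For all $0<\alpha<\beta$ and $\nu_0\ge4$, the maximum of $N(P)$ over feasible regions with $\nu_0$ vertices is $5\nu_0-11$. It is attained in dimension three, and also on the simplex $\{x\in\mathbb R^{\nu_0}:x\ge0,\ \sum_i x_i=1\}$.*

*Proof* The upper bound is in Theorem 2. Apply Theorem 3 to a simplicial polytope, for which $\nu_1=3\nu_0-6$ and $\nu_2=2\nu_0-4$. For the simplex, compose both criteria with the linear map sending its vertices to those of $K$. This leaves the frontier unchanged. ∎

*Remark 1* The frontier of two linear criteria is the image of a simple path in the graph of $X$. Moon and Moser [14] constructed simplicial 3-polytopes in which every simple path has $O(\nu_0^{\log_32})$ vertices. On every realization of these polytopes, a linear bicriteria frontier therefore has $O(\nu_0^{0.631})$ segments. On a suitable realization, Problem $P$ has $5\nu_0-11$ arcs.

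*Remark 2* Several ingredients of the construction are known. The order in Lemma 3 is essentially that of Tamassia and Preparata [18]. It also underlies the interface path of [9] and diagonal rectangulations [10]. The weights (4) come from the correspondence between rectangle tilings and electrical networks [4]. Weights which prescribe one coordinate of a Tutte drawing were used in [7], and (5) is the Maxwell–Cremona lifting. Making a nontriangular outer face planar is a known difficulty of this lifting, treated for quadrilaterals and pentagons in [16]. Lemma 4 deals with an arbitrary outer face while keeping the prescribed values $h_i$ and $\sigma_F$.

## 5 Box constraints and a numerical example

In Theorem 3 the shape of the feasible region may be chosen. For a box only the criteria are free, and they can be given explicitly.

**Theorem 4** *Let $0<\alpha<\beta$, $n\ge2$ and $X=[0,1]^n$. Set*
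$$h(x)=1+2\sum_{k=1}^n3^kx_k,\qquad y(x)=-2\sum_{k=1}^n9^kx_k,\qquad z(x)=-2\sum_{k=1}^n27^kx_k .$$
*For all sufficiently small $\varepsilon>0$, the criteria in (2) define an instance of $P$ on $X$ with exactly $n(3n-1)/2$ arcs.*

*Proof* The linear parts of $h+\varepsilon z$ and $y$ are independent for small $\varepsilon$, because $n\ge2$. Let $K$ be the image of $X$ under $(h,y,z)$. By Theorem 1, Theorem 2 and Lemma 2, it suffices to find $n(3n-1)/2$ balanced faces of $K$ of positive dimension.

Given $\rho<\rho'$, put $\sigma=\rho+\rho'$ and $\mu=-\rho\rho'$. The coefficient of $x_k$ in $\varphi_{\sigma,\mu}$ is then
$$2\cdot3^k\,(3^k-\rho)(\rho'-3^k).$$
On the exposed face of $X$, the variable $x_k$ equals $1$ if $\rho<3^k<\rho'$, is free if $3^k\in\{\rho,\rho'\}$, and equals $0$ otherwise. Consider the following choices, with $i,j\in\{1,\dots,n\}$.

| Indices | $\rho$ | $\rho'$ | Free | $x_k=1$ for | Range of $h$ on the relative interior |
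|---|---|---|---|---|---|
| $i<j$ | $3^i$ | $3^j$ | $x_i,x_j$ | $i<k<j$ | $(1+3^j-3^{i+1},\ 1+3^{j+1}-3^i)$ |
| $i\le j$ | $3^i-1$ | $3^j$ | $x_j$ | $i\le k<j$ | $(1+3^j-3^i,\ 1+3^{j+1}-3^i)$ |
| $i<j$ | $3^i$ | $3^{j+1}-2\cdot3^i$ | $x_i$ | $i<k\le j$ | $(1+3^{j+1}-3^{i+1},\ 1+3^{j+1}-3^i)$ |

In the three rows, $\sigma$ equals $3^i+3^j$, $\ 3^i+3^j-1$ and $3^{j+1}-3^i$, respectively. In each case it belongs to the open interval in the last column.

The listed faces of $X$ are distinct, and each is the full preimage of the face of $K$ exposed by $\varphi_{\sigma,\mu}$. We obtain
$$\binom n2+\binom{n+1}2+\binom n2=\frac{n(3n-1)}2$$
distinct balanced faces of positive dimension. ∎

We close with the smallest case of Theorem 3.

*Example 1* Let $X$ be the tetrahedron with vertices
$$s=(1,0,0),\qquad m=(2,14,57),\qquad o=(5,2,12),\qquad t=(7,0,0),$$
and consider
$$\max_{x\in X}\ \left(\frac{100x_1+x_3}{(x_2+200)^2},\ -x_1\right).$$
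Up to a positive factor in the first criterion, this is (2) with $\alpha=1$, $\beta=2$ and $\varepsilon=1/100$. The facets $mot$, $smo$ and $sot$ lie on the planes
$$x_3=3x_2-3x_1+21,\qquad x_3=4x_2+x_1-1,\qquad x_3=6x_2 .$$
Their slopes $\sigma_F$ are $3$, $4$ and $6$. The values of $r$ at $s,m,o,t$ are $1$, $257/107$, $512/101$ and $7$. Lemma 1 gives the following efficient path.

| Face | Values of $r$ | Values of $x_1$ |
|---|---|---|
| edge $sm$ | $[1,\ 257/107]$ | $[1,\ 2]$ |
| edge $mt$ | $[257/107,\ 3]$ | $[2,\ 78/29]$ |
| facet $mot$ | $3$ | $[78/29,\ 246/91]$ |
| edge $mo$ | $[3,\ 4]$ | $[246/91,\ 119/31]$ |
| facet $smo$ | $4$ | $[119/31,\ 67/17]$ |
| edge $so$ | $[4,\ 512/101]$ | $[67/17,\ 5]$ |
| edge $ot$ | $[512/101,\ 6]$ | $[5,\ 579/97]$ |
| facet $sot$ | $6$ | $[579/97,\ 6]$ |
| edge $st$ | $[6,\ 7]$ | $[6,\ 7]$ |

The path contains all four vertices and traverses all six edges and three of the facets. The frontier has $9=5\cdot4-11$ arcs.

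## 6 Conclusions

For $0<\alpha<\beta$, the arcs of the frontier of Problem $P$ correspond to the traversed faces of a polytope of dimension at most three. Counting the faces which can be traversed gives bounds that are attained for every combinatorial type of 3-polytope, for every number $\nu_0\ge4$ of vertices, and for boxes of every dimension $n\ge2$. By Theorem 1, neither the method of [5] nor any other method which lists efficient segments can produce a shorter description on these instances. These are worst-case statements, and they do not address the average behaviour observed in the computational test of [5].
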